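# How Many Norms Are Needed to Pass from Convergence of Slopes to Convergence of Subdifferentials?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an arbitrary sequence of lower semicontinuous proper convex functions on an infinite-dimensional separable Banach space, and a convex function $f$ bounded from below. We ask for how many equivalent norms the slopes of the sequence must epi-converge to those of $f$ in order to force graph convergence of the subdifferentials to $\partial f$. No compactness is assumed, and the norms are fixed in advance. For $f$ of class $\mathcal C^1$, one norm is never enough, two suitable norms are enough when the dual space is separable, and otherwise no countable family is enough. For merely continuous $f$, a countable family is still enough when the dual is separable. On a Hilbert space, however, no finite family of Hilbert norms is enough for polyhedral $f$.

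*Keywords:* Convex function, slope, renorming, convergence of subdifferentials, bounded mixed convergence, Kadec-Klee property, Borsuk-Ulam theorem.

*2020 Mathematics Subject Classification:* Primary 49J52; secondary 46B03, 49J45.

## 1. Introduction

A lower semicontinuous proper convex function which is bounded from below is determined by its slope, up to a constant [8, 14]. Daniilidis, Salas and Tapia-García [3] proved that this determination is stable in Euclidean spaces: epi-convergence of slopes to the slope of such a function is equivalent to graph convergence of the subdifferentials. They asked what happens in infinite dimension. Pérez-Aros, Thibault and Zagrodny [10] gave counterexamples, and recovered the equivalence in separable Banach spaces for sequences satisfying a compactness type assumption, called (CTA). Their paper [9] treats Asplund spaces, again under conditions of compactness type. The recent stability results of Muratori and Savaré [7] involve slopes and need no compactness, but they assume that the functions themselves epi-converge to the given limit.

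Slopes depend on the norm, while graph convergence does not. It is pointed out in [10] that, in Asplund spaces and under (CTA), convergence of slopes passes from one norm to all equivalent ones. Without (CTA), each new norm may bring new information. We ask whether a few additional norms can replace compactness, and how many are required.

An example in $\ell_2$ shows the difficulty. The slopes of $f_k(x)=(x_1+x_k)^2/(2\sqrt2)$ epi-converge to the slope of $x_1^2/2$, whereas $f_k$ epi-converges to $x_1^2/(2\sqrt2)$. Part of the gradient escapes weakly, and the slope still counts it. Our remedy is to use a second dual norm whose square differs from the square of the first by a compact term. The escaping part contributes equally to both squared slopes, so it cancels in their difference. For a smooth limit, what remains is the squared slope of a convex function on an auxiliary Banach space, where the determination theorem applies.

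Our main result, Theorem 6.8, concerns separable spaces and limits bounded from below. For limits of class $\mathcal C^1$, the least number of norms is one in finite dimension and exactly two in every infinite-dimensional space with separable dual. If the dual is not separable, no countable family works. The approximating functions are arbitrary lower semicontinuous proper convex functions. The method also covers some extended-valued limits, including any densely defined closed nonnegative quadratic form on a separable Hilbert space, with a second norm adapted to the form.

For continuous nonsmooth limits the count is different. A sequence of norms suffices when the dual is separable. Finitely many compact perturbations of one norm never suffice in infinite dimension, even for polyhedral limits, and neither do finitely many Hilbert norms. We do not know whether some other finite family can handle all continuous limits.

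Unlike [10, Theorem 7.7], our results restrict the limit rather than the sequence. Some restriction is unavoidable, since the slopes in the counterexample [10, Example 6.2] do not depend on the norm.

The scheme of extracting a set limit by Zarankiewicz's theorem and identifying it by slope determination comes from [10]. There is also a precedent in the theory of convex sets. Beer [1] showed that Wijsman convergence for all equivalent norms is slice convergence, and Borwein and Vanderwerff [2] showed that one norm suffices for this exactly when its dual norm is weak* Kadec. For slopes, no single norm suffices in infinite dimension.

Section 2 collects the known results that we use. Sections 3 and 4 describe the limits of subdifferentials together with the norms of their elements, and establish the cancellation formula. The counterexamples are in Section 5. The positive results and the final count are in Section 6.

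## 2. Notation and preliminary results

Throughout, $(E,\|\cdot\|)$ is a nonzero separable real Banach space, with dual $(E^*,\|\cdot\|_*)$. We write $\Gamma(E)$ for the set of lower semicontinuous (lsc) proper convex functions on $E$, and "co" for the convex hull.

A *dual norm* is the canonical dual of an equivalent norm on $E$, that is, an equivalent $w^*$-lsc norm on $E^*$. A dual norm $N$ has the *$w^*$-Kadec-Klee property* if $u_k\xrightarrow{w^*}u$ and $N(u_k)\to N(u)$ imply $\|u_k-u\|_*\to0$. Such a norm exists if and only if $E^*$ is separable. Indeed, a separable dual has a locally uniformly rotund dual norm [4, Chapter II]. Conversely, the property makes the norm topology of the unit sphere coincide with its $w^*$-topology, which is separable and metrizable.

If $\dim E=\infty$, then $E^*$ contains a $w^*$-null sequence of unit vectors: let the $k$-th vector vanish on the first $k$ terms of a dense sequence of $E$.

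### 2.1. Convergences

For sets $S_k$ in a metric space, put
$$\operatorname{Li}S_k=\{x\mid \lim_k d(x,S_k)=0\},\qquad \operatorname{Ls}S_k=\{x\mid\liminf_k d(x,S_k)=0\}.$$
Both sets are closed. When both equal $S$, we write $S_k\xrightarrow{P.K.}S$ (Painlevé-Kuratowski convergence). By Zarankiewicz's theorem (see [10, Theorem 2.2]), any sequence of sets in a separable metric space has a P.K. convergent subsequence. Hence, if $\mathcal L$ denotes the collection of limits of the convergent subsequences, then
$$\operatorname{Li}S_k=\bigcap_{S\in\mathcal L}S,\qquad \operatorname{Ls}S_k=\bigcup_{S\in\mathcal L}S.\tag{1}$$

Epi-convergence $\varphi_k\xrightarrow{e}\varphi$ means that, at each $x\in E$, one has $\liminf\varphi_k(x_k)\ge\varphi(x)$ for all sequences $x_k\to x$, and $\limsup\varphi_k(x_k)\le\varphi(x)$ for at least one of them.

For $f_k,f\in\Gamma(E)$, the notation $\partial f_k\xrightarrow{P.K.}\partial f$ refers to the graphs and to the norm topology of $E\times E^*$.

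Let $\mathcal A_i$ be the set of pairs $(x,u)$ for which there are $(x_k,u_k)\in\operatorname{gph}\partial f_k$ with $x_k\to x$ and $u_k\xrightarrow{w^*}u$. Let $\mathcal A_s$ be the set of pairs for which this happens along a subsequence. We write $\partial f_k\xrightarrow{b\mu}\partial f$ when $\mathcal A_i=\mathcal A_s=\operatorname{gph}\partial f$. Since $E$ is separable, this is the *bounded mixed convergence* of [10, Definition 4.7].

### 2.2. Subdifferentials

Every nonempty cyclically monotone subset of $E\times E^*$ lies in $\operatorname{gph}\partial g$ for some $g\in\Gamma(E)$. Moreover, $\partial f$ is maximal monotone for every $f\in\Gamma(E)$; see [11, 12]. Maximality gives
$$\operatorname{gph}\partial f\subset\operatorname{Li}\operatorname{gph}\partial f_k\quad\Longrightarrow\quad\partial f_k\xrightarrow{P.K.}\partial f,\tag{2}$$
because every point of the upper limit is monotonically related to every point of the lower limit.

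We use the Brøndsted-Rockafellar theorem [11] in the following form. If $u$ is an $\varepsilon$-subgradient of $f\in\Gamma(E)$ at $x$, then some $(x',u')\in\operatorname{gph}\partial f$ satisfies $\|x'-x\|\le\sqrt\varepsilon$ and $\|u'-u\|_*\le\sqrt\varepsilon$. We also need Simons' inequality.

**Theorem 2.1** ([13]). *Let $\{\phi_n\}$ be a uniformly bounded sequence of real functions on a set $D$. Assume that $\sum\lambda_n\phi_n$ attains its supremum on $D$ whenever $\lambda_n\ge0$ and $\sum\lambda_n=1$. Then*
$$\sup_D\limsup_n\phi_n\ \ge\ \inf\Big\{\sup_D\phi\ \Big|\ \phi\in\operatorname{co}\{\phi_n\mid n\in\mathbb N\}\Big\}.$$

### 2.3. Slopes and sufficient families of norms

The *slope* of $f\in\Gamma(E)$ for a dual norm $N$ is
$$s^N_f(x):=\inf\{N(u)\mid u\in\partial f(x)\}.$$
The infimum is attained when $\partial f(x)\neq\emptyset$, and equals $+\infty$ otherwise. We omit $N$ when it is the dual of the given norm.

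**Theorem 2.2** ([14]; see also [10, Theorem 2.6]). *Let $F,G$ be lsc proper convex functions on any Banach space, one of which is bounded from below. If $s_F=s_G$, then $F$ and $G$ differ by a constant.*

**Theorem 2.3** ([10, Theorems 7.6(a) and 7.7]). *Let $f_k,f\in\Gamma(E)$ and let $N$ be a dual norm. If $\partial f_k\xrightarrow{P.K.}\partial f$, then $s^N_{f_k}\xrightarrow{e}s^N_f$. The converse holds if $\dim E<\infty$ and $f$ is bounded from below.*

**Definition 2.4.** A nonempty family $\mathcal N$ of dual norms is *sufficient* for a class $\mathcal F\subset\Gamma(E)$ if, for every $f\in\mathcal F$ and every sequence $\{f_k\}$ in $\Gamma(E)$,
$$\big(s^N_{f_k}\xrightarrow{e}s^N_f\ \text{ for all }N\in\mathcal N\big)\quad\Longrightarrow\quad\partial f_k\xrightarrow{P.K.}\partial f.$$

By Theorem 2.3 the implication is then an equivalence. We consider three classes of limits:

- $\mathcal F_{\rm cont}$, the continuous convex functions $E\to\mathbb R$ that are bounded from below;
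- $\mathcal F_{\rm sm}$, the members of $\mathcal F_{\rm cont}$ of class $\mathcal C^1$;
- $\mathcal F_{\rm pol}$, the members of $\mathcal F_{\rm cont}$ that are maxima of finitely many continuous linear functionals.

## 3. Convergence of lifted graphs

Fix a Banach space $Z$ and a compact linear operator $R:Z\to E$ whose range $W$ is dense. Put
$$p(u):=\|R^*u\|_{Z^*}\qquad(u\in E^*).$$
For instance, take $Z=c_0$ and $R\zeta=\sum2^{-i}\zeta_ix_i$, with $\{x_i\}$ dense in the unit sphere of $E$. Then $p(u-v)$ is the distance $\rho^*(u,v)$ of [10, Example 4.3].

The operator $R^*$ is injective, and it is $w^*$-to-norm continuous on bounded sets. So $p$ is a norm which induces the $w^*$-topology on each closed ball of $E^*$. In particular, the space
$$X:=E\times E^*\times\mathbb R,\quad\text{normed by }\ \|x\|+p(u)+|r|,$$
is separable. A sequence $(x_k,u_k,r_k)$ with $\|u_k\|_*\le r_k$ converges in $X$ to $(x,u,r)$ exactly when $x_k\to x$, $u_k\xrightarrow{w^*}u$ and $r_k\to r$. In that case $\|u\|_*\le r$ and $\langle u_k,x_k\rangle\to\langle u,x\rangle$.

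It follows that, for $f\in\Gamma(E)$, the *lifted graph*
$$S_f:=\{(x,u,r)\in X\mid u\in\partial f(x),\ \|u\|_*\le r\}$$
is closed in $X$. In a limit of lifted graphs, the third coordinate records the part of the norm lost under weak* convergence. The next lemma will show that such limits have convex sections.

**Lemma 3.1.** *Let $\varphi\in\Gamma(E)$, $x\in E$ and $\varepsilon,L>0$. Let $(x_j,u_j)\in\operatorname{gph}\partial\varphi$ satisfy $\|x_j-x\|\le\varepsilon$ and $\|u_j\|_*\le L$ for $j=1,\dots,n$. Then for each $u\in\operatorname{co}\{u_1,\dots,u_n\}$ there is $(x',u')\in\operatorname{gph}\partial\varphi$ with*
$$\|x'-x\|\le\varepsilon+2\sqrt{L\varepsilon},\qquad\|u'-u\|_*\le2\sqrt{L\varepsilon}.$$

**Proof.** For $w\in E$, the subgradient inequalities at $x_j$ and $x_1$ give
$$\varphi(w)\ge\varphi(x_1)+\langle u_j,w-x_1\rangle-\langle u_j-u_1,x_j-x_1\rangle.$$
Thus each $u_j$, and hence $u$, is a $4L\varepsilon$-subgradient at $x_1$. Apply the Brøndsted-Rockafellar theorem. □

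For $S\subset X$ we use the notation
$$S(x):=\{(u,r)\mid(x,u,r)\in S\},\qquad A_S(x):=\{u\mid(u,r)\in S(x)\text{ for some }r\}.$$

**Lemma 3.2.** *Let $f_k\in\Gamma(E)$ and $S_{f_k}\xrightarrow{P.K.}S$ in $X$.*

(a) *The set $S$ is closed. If $(x,u,r)\in S$, then $\|u\|_*\le r$ and $(x,u,r')\in S$ for all $r'\ge r$.*

(b) *The operator $A_S$ is cyclically monotone.*

(c) *Each section $S(x)$ is convex.*

**Proof.** Assertion (a) follows from the description of convergence in $X$. So does (b), by passing to the limit in the cyclic monotonicity inequalities for $\partial f_k$.

For (c), let $(u^i,r^i)\in S(x)$ for $i=1,2$, and let $\lambda\in[0,1]$. Choose $(x_k^i,u_k^i,r_k^i)\in S_{f_k}$ converging to $(x,u^i,r^i)$. Lemma 3.1 yields $(x_k',u_k')\in\operatorname{gph}\partial f_k$ with $x_k'\to x$ and
$$\delta_k:=\|u_k'-\lambda u_k^1-(1-\lambda)u_k^2\|_*\to0.$$
The points $(x_k',u_k',\lambda r_k^1+(1-\lambda)r_k^2+\delta_k)$ belong to $S_{f_k}$ and converge to the required convex combination. □

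## 4. Epi-limits of slopes along a pencil of norms

For $t\ge0$ define the dual norm
$$N_t(u):=\big(\|u\|_*^2+t\,p(u)^2\big)^{1/2},\tag{3}$$
and write $s^t_f$ for $s^{N_t}_f$. If $E$ and $Z$ are Hilbert spaces, these are Hilbert norms. Since $p$ is sequentially $w^*$-continuous, $N_t$ has the $w^*$-Kadec-Klee property if and only if $\|\cdot\|_*$ has it.

In this section we assume that $f_k\in\Gamma(E)$ and $S_{f_k}\xrightarrow{P.K.}S$, and we put
$$\sigma_t(x):=\inf\big\{(r^2+t\,p(u)^2)^{1/2}\mid(u,r)\in S(x)\big\}.$$
For each real $L$ the set $\{(u,r)\in S(x)\mid r\le L\}$ is compact in $(E^*,p)\times\mathbb R$. So the infimum is attained when it is finite. A constant sequence $f_k=f$ is allowed, and then $S=S_f$, $A_S=\partial f$ and $\sigma_t=s_f^t$.

**Lemma 4.1.** *For every $t\ge0$ one has $s^t_{f_k}\xrightarrow{e}\sigma_t$.*

**Proof.** Suppose that $\sigma_t(x)$ is finite and attained at $(u,r)$. Take $(x_k,u_k,r_k)\in S_{f_k}$ converging to $(x,u,r)$. Then
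$$s^t_{f_k}(x_k)^2\le r_k^2+t\,p(u_k)^2\to\sigma_t(x)^2.$$

Next, let $x_k\to x$ with $\ell:=\liminf s^t_{f_k}(x_k)<\infty$. Along a subsequence there are $u_k\in\partial f_k(x_k)$ such that $N_t(u_k)\to\ell$, $u_k\xrightarrow{w^*}u$ and $\|u_k\|_*\to r$, for some $u$ and $r$. Then $(u,r)\in S(x)$, so $\ell^2=r^2+t\,p(u)^2\ge\sigma_t(x)^2$. □

The next proposition contains the cancellation described in the introduction.

**Proposition 4.2.** *Assume that $\sigma_0$ is finite on $x_0+W$, where $x_0\in E$. Let $g\in\Gamma(E)$ satisfy $\operatorname{gph}A_S\subset\operatorname{gph}\partial g$. Then $G(\zeta):=g(x_0+R\zeta)$ is a real-valued continuous convex function on $Z$.*

*Suppose further that $x=x_0+R\zeta$ and $L\in\mathbb R$ satisfy*
$$\limsup_{\tau\downarrow0}\sigma_0(x+\tau h)\le L\quad\text{for all }h\in W.\tag{4}$$
*Then*
$$R^*A_S(x)=\partial G(\zeta),\qquad A_S(x)\times\{L\}\subset S(x),\tag{5}$$
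*and, with $s_G$ computed in the space $Z$,*
$$\sigma_0(x)^2\ \le\ \sigma_t(x)^2-t\,s_G(\zeta)^2\ \le\ L^2\qquad\text{for all }t\ge0.\tag{6}$$

**Proof.** The operator $A_S$ has nonempty values on $x_0+W$, so $g$ is finite there. Thus $G$ is a finite lsc convex function on a Banach space, and is therefore continuous.

By Lemma 3.2 the set $K:=\{u\mid(u,L)\in S(x)\}$ is convex and $w^*$-compact. Clearly
$$R^*K\subset R^*A_S(x)\subset\partial G(\zeta).\tag{7}$$

Fix $\zeta^*\in\partial G(\zeta)$ and $\theta\in Z$. By (4) and Lemma 3.2(a), there are $\tau_n\downarrow0$ and $(u_n,r_n)\in S(x+\tau_nR\theta)$ with $r_n\to L$. Since $R^*u_n\in\partial G(\zeta+\tau_n\theta)$, monotonicity gives
$$\langle R^*u_n,\theta\rangle\ge\langle\zeta^*,\theta\rangle.$$
A subsequence of $\{u_n\}$ $w^*$-converges to some $u$, and $u\in K$ because $S$ is closed. Hence
$$\max_{u\in K}\langle R^*u,\theta\rangle\ge\langle\zeta^*,\theta\rangle.$$
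As $\theta$ is arbitrary and $R^*K$ is convex and $w^*$-compact, the separation theorem gives $\zeta^*\in R^*K$.

Both inclusions in (7) are therefore equalities. Injectivity of $R^*$ gives $A_S(x)=K$, which proves (5). It follows that $s_G(\zeta)=\min\{p(u)\mid u\in A_S(x)\}$.

Every $(u,r)\in S(x)$ thus has $r\ge\sigma_0(x)$ and $p(u)\ge s_G(\zeta)$. This gives the first inequality in (6). For the second, use the pair $(u,L)\in S(x)$, where $u$ minimizes $p$ on $A_S(x)$. □

## 5. Insufficient families of norms, counterexamples

### 5.1. Smooth limits

The following test is analogous to the use of hyperplanes in the study of Wijsman convergence; see [2, Proposition 2.3].

**Lemma 5.1.** *Let $y_k\xrightarrow{w^*}y\ne0$ in $E^*$, without convergence in norm. If there is $c>0$ such that $cN(y_k)\to N(y)$ for all $N\in\mathcal N$, then $\mathcal N$ is not sufficient for $\mathcal F_{\rm sm}$.*

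**Proof.** Put $f_k=\frac c2\langle y_k,\cdot\rangle^2$ and $f=\frac12\langle y,\cdot\rangle^2$. Whenever $x_k\to x$ and $N\in\mathcal N$,
$$s^N_{f_k}(x_k)=cN(y_k)|\langle y_k,x_k\rangle|\to N(y)|\langle y,x\rangle|=s^N_f(x).$$
Choose $x$ with $\langle y,x\rangle=1$. Graph convergence would give $x_k\to x$ with $c\langle y_k,x_k\rangle y_k\to y$ in norm. Since $\langle y_k,x_k\rangle\to1$, the sequence $\{y_k\}$ would converge in norm, a contradiction. □

**Proposition 5.2.** *None of the following families is sufficient for $\mathcal F_{\rm sm}$:*

(a) *a single dual norm, if $\dim E=\infty$;*

(b) *a countable family of dual norms, if $E^*$ is not separable;*

(c) *the family $\{N_t\mid t\ge0\}$, if $\|\cdot\|_*$ lacks the $w^*$-Kadec-Klee property.*

**Proof.** In each case we apply Lemma 5.1.

(a) Let $N$ be the norm, and put $y_k=y+z_k$, where $y\ne0$ and $\{z_k\}$ is a $w^*$-null sequence of unit vectors. Along a subsequence, $N(y_k)\to\ell\ge N(y)$. Take $c=N(y)/\ell$.

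(b) For some $\varepsilon>0$, the unit sphere of $E^*$ contains an uncountable $\varepsilon$-separated set. The map $y\mapsto\big(y,(N(y))_{N\in\mathcal N}\big)$ sends this set injectively into the separable metrizable space $(E^*,p)\times\mathbb R^{\mathcal N}$. The image is uncountable, so one of its points is not isolated in it. This provides $y_k$ and $y$, with $c=1$.

(c) Take $y_k\xrightarrow{w^*}y$ with $\|y_k\|_*\to\|y\|_*$ and without convergence in norm. Then $y\neq0$, and $N_t(y_k)\to N_t(y)$ for every $t$. □

### 5.2. Polyhedral limits

**Definition 5.3.** A family $\mathcal N$ of dual norms is *of finite type* if the following two conditions hold.

(i) There is $C\ge1$ with $C^{-1}\|\cdot\|_*\le N\le C\|\cdot\|_*$ for all $N\in\mathcal N$.

(ii) There are a linear subspace $Y\subset E^*$ containing a $w^*$-null sequence of unit vectors, and a sequentially $w^*$-continuous map $q:Y\to\mathbb R^d$ with $q(\lambda y)=\lambda^2q(y)$ for $\lambda\in\mathbb R$, such that each $N\in\mathcal N$ has the form
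$$N(y)=\Phi_N(\|y\|_*,q(y))\qquad(y\in Y)$$
for some continuous $\Phi_N:\mathbb R^{1+d}\to\mathbb R$.

**Example 5.4.** Let $\dim E=\infty$.

(a) If $T\subset[0,\infty)$ is bounded, then $\{N_t\mid t\in T\}$ is of finite type, with $Y=E^*$ and $q=p^2$. The same holds for a finite union of such families built from different operators $R$.

(b) If $E$ is a Hilbert space, every finite family of equivalent Hilbert norms is of finite type. Identify $E^*$ with $E$ and write the squares of the dual norms as $\langle B_iy,y\rangle$, $i=1,\dots,d$, with $B_i$ bounded and self-adjoint. Choose inductively an orthonormal sequence $\{z_k\}$ with $z_k\perp B_iz_j$ for all $i$ and all $j<k$. After extraction, $\langle B_iz_k,z_k\rangle\to c_i$ for each $i$. On the span $Y$ of this sequence, the functions
$$q_i(y):=\langle B_iy,y\rangle-c_i\|y\|^2=\sum_k\big(\langle B_iz_k,z_k\rangle-c_i\big)\langle y,z_k\rangle^2$$
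are weakly sequentially continuous, as required.

**Theorem 5.5.** *Let $\mathcal N$ be of finite type. There are $f,f_k\in\mathcal F_{\rm pol}$ such that $s^N_{f_k}\xrightarrow{e}s^N_f$ for all $N\in\mathcal N$, while $\{\partial f_k\}$ converges to $\partial f$ neither in the P.K. sense nor in the bounded mixed sense.*

The function $f$ will be the support function of a trapezoid. We move one side of the trapezoid inwards and restore the norms of its two endpoints by adding $w^*$-null terms. The Borsuk-Ulam theorem supplies a plane in which this can be done for all the norms at once. Two lemmas are needed.

**Lemma 5.6.** *Let $I$ be finite, let $v_{i,k}\xrightarrow{w^*}v_i'$ for $i\in I$, and put $f_k=\max_{i\in I}\langle v_{i,k},\cdot\rangle$. Let $I(x)$ be the set of indices maximizing $\langle v_i',x\rangle$, and put $Q_k(x):=\operatorname{co}\{v_{i,k}\mid i\in I(x)\}$. If $N$ is a dual norm and $\min_{Q_k(x)}N\to\sigma(x)$ for every $x$, then $s^N_{f_k}\xrightarrow{e}\sigma$.*

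**Proof.** If $x_k\to x$, then $\langle v_{i,k},x_k\rangle\to\langle v_i',x\rangle$ for each $i$. So $\partial f_k(x_k)\subset Q_k(x)$ for large $k$, which gives the lower inequality.

All elements of $Q_k(x)$ are $\varepsilon_k$-subgradients of $f_k$ at $x$, where
$$\varepsilon_k:=f_k(x)-\min_{i\in I(x)}\langle v_{i,k},x\rangle\to0.$$
The Brøndsted-Rockafellar theorem, applied to a minimizer of $N$ on $Q_k(x)$, gives the upper inequality. □

**Lemma 5.7.** *Let $\mathcal N$ be of finite type. There are $\varepsilon,\delta>0$ and a linearly independent $w^*$-null sequence $\{z_j\}$ of unit vectors in $Y$ with the following property. The conclusion of Theorem 5.5 holds as soon as there are linearly independent $a,b\in Y$ such that*
$$\|a-z_j\|_*\le\delta,\qquad\|b-2z_j\|_*\le\delta\qquad\text{for some }j,\tag{8}$$
$$q(a+\varepsilon b)=q(a-\varepsilon b),\qquad q(b+\varepsilon a)=q(b-\varepsilon a).\tag{9}$$

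**Proof.** *Step 1: the constants.* Take a $w^*$-null sequence $\{z_j\}$ of unit vectors in $Y$. Each finite-dimensional subspace contains only finitely many of its terms, so we may assume that it is linearly independent. The functions $h\mapsto\|z_j+hz_k\|_*$ are $1$-Lipschitz. After a diagonal extraction, the limits
$$\nu_j(h):=\lim_k\|z_j+hz_k\|_*,\qquad\nu(h):=\lim_j\nu_j(h)$$
exist for all $h\ge0$. The function $\nu$ is continuous, with $\nu(0)=1$ and $\nu(h)\ge\max\{1,h-1\}$. Put
$$\eta:=\frac1{50C^2},\qquad h_0:=\max\{h\ge0\mid\nu(h)=1\},\qquad h_1:=h_0+\eta.$$
Then $h_1\le3$ and $\nu(h_1)>1$.

Choose $\varepsilon\in(0,\eta)$ so small that the numbers
$$\beta_1=1+2\varepsilon,\quad\beta_1'=1-2\varepsilon,\quad\beta_2=2+\varepsilon,\quad\beta_2'=2-\varepsilon$$
satisfy $\beta_l<\beta_l'\nu(h_1)$ for $l=1,2$. Taking $\delta\in(0,\eta)$ small and discarding finitely many $z_j$, we obtain
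$$\beta_l'\nu_j(h_0)+4\delta<\beta_l<\beta_l'\nu_j(h_1)-4\delta\qquad(l=1,2,\ j\in\mathbb N).\tag{10}$$

*Step 2: the moving vertices.* Let $a,b,j$ satisfy (8) and (9), with $a,b$ linearly independent. Put
$$v_1=a+\varepsilon b,\quad v_1'=a-\varepsilon b,\quad v_2=b+\varepsilon a,\quad v_2'=b-\varepsilon a.$$
The vectors $v_l$ and $v_l'$ are within $2\delta$ of $\beta_lz_j$ and $\beta_l'z_j$, respectively. By (10), for large $k$,
$$\|v_l'+\beta_l'h_0z_k\|_*<\|v_l\|_*<\|v_l'+\beta_l'h_1z_k\|_*.$$
We keep only these $k$. By continuity there is $h_{l,k}\in[h_0,h_1]$ such that
$$v_{l,k}:=v_l'+\beta_l'h_{l,k}z_k\quad\text{satisfies}\quad\|v_{l,k}\|_*=\|v_l\|_*.$$
Since $v_{l,k}\xrightarrow{w^*}v_l'$, condition (9) gives $q(v_{l,k})\to q(v_l)$. Therefore
$$N(v_{l,k})\to N(v_l)\qquad(l=1,2,\ N\in\mathcal N).\tag{11}$$

We have $\|b-2a\|_*\le3\eta$ and $\|a-2b\|_*\le4$. So both $v_2-2v_1$ and $v_2'-2v_1'$ have norm at most $7\eta$. Also $|\beta_2'h_{2,k}-2\beta_1'h_{1,k}|\le17\eta$, whence $\|v_{2,k}-2v_{1,k}\|_*\le24\eta$.

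Let $(v,w)$ be either $(v_1,v_2)$ or $(v_{1,k},v_{2,k})$. Since $\|v\|_*\ge1/2$, every $N\in\mathcal N$ satisfies $N(w-2v)\le24C\eta\le N(v)$. Consequently
$$N((1-\tau)v+\tau w)\ge(1+\tau)N(v)-\tau N(w-2v)\ge N(v)\qquad(0\le\tau\le1).\tag{12}$$

*Step 3: the functions.* Add the five points
$$v_0=0,\quad v_3=a-\tfrac14b,\quad v_4=b-a,\quad v_5=a-2b,\quad v_6=b-2a,$$
and put $v_{i,k}=v_i'=v_i$ for these indices. Define
$$f:=\max_{0\le i\le6}\langle v_i,\cdot\rangle,\qquad f_k:=\max_{0\le i\le6}\langle v_{i,k},\cdot\rangle.$$
These functions are nonnegative, so they belong to $\mathcal F_{\rm pol}$. The convex hulls of the $v_i$ and of the $v_i'$ are the trapezoids
$$\{\alpha a+\gamma b\mid\alpha\le1,\ \gamma\le1,\ -1\le\alpha+\gamma\le1\pm\varepsilon\},$$
with the signs $+$ and $-$, respectively.

In both trapezoids the vertices have indices $1,2,6,5$, and corresponding sides have the same outer normals. The origin is in the relative interior. The points $v_3$ and $v_4$ are in the relative interiors of the sides $\alpha=1$ and $\gamma=1$. Hence the set $I(x)$ of Lemma 5.6 is also the set of indices maximizing $\langle v_i,x\rangle$, and
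$$\partial f(x)=\operatorname{co}\{v_i\mid i\in I(x)\}.$$

Fix $N\in\mathcal N$. We check that $\min_{Q_k(x)}N\to s_f^N(x)$ in every possible case.

- If $I(x)=\{0,\dots,6\}$, both minima are zero.
- If $I(x)\subset\{5,6\}$, then $Q_k(x)=\partial f(x)$.
- If $I(x)\subset\{1,2\}$, apply (11) and (12).
- Suppose that $I(x)=\{1,3,5\}$. The point $m=a-b/2$ lies in $[v_5,v_3]$. We have $\|m\|_*\le3\eta$ and $\|v_3\|_*\ge1/4$, so $N(m)<N(v_3)$. By convexity, $N$ has the same minimum $\mu$ on the three segments $[v_5,v_3]\subset[v_5,v_1']\subset[v_5,v_1]$. The set $Q_k(x)$ contains $[v_5,v_3]$, and all $w^*$-cluster points of a sequence $u_k\in Q_k(x)$ lie in $[v_5,v_1']$. Since $N$ is $w^*$-lsc, $\min_{Q_k(x)}N\to\mu=s^N_f(x)$.
- If $I(x)=\{2,4,6\}$, the same argument applies on the side $\gamma=1$, with $m=v_6$ and with $v_4$ in place of $v_3$.

Lemma 5.6 now gives $s^N_{f_k}\xrightarrow{e}s^N_f$.

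Finally, since $a,b$ are linearly independent, there is $x$ with $I(x)=\{1\}$. For any $x_k\to x$ we have $\partial f_k(x_k)=\{v_{1,k}\}$ for large $k$, and $v_{1,k}\xrightarrow{w^*}v_1'\ne v_1$. Thus $(x,v_1)\in\operatorname{gph}\partial f\setminus\mathcal A_i$, and both convergences fail. □

**Proof of Theorem 5.5.** With the data of Lemma 5.7, define $\Psi:Y^2\to\mathbb R^{2d}$ by
$$\Psi(a,b):=\big(q(a+\varepsilon b)-q(a-\varepsilon b),\ q(b+\varepsilon a)-q(b-\varepsilon a)\big).$$
This map is sequentially $w^*$-continuous and homogeneous of degree two, and $\Psi(a,-b)=-\Psi(a,b)$. Let $\Omega$ be the set of positive multiples of linearly independent pairs satisfying (8). By Lemma 5.7 it is enough to find a zero of $\Psi$ in $\Omega$. Suppose that there is none.

Put $n=2d+1$ and let $\Sigma$ be the boundary of $[-1,1]^n$. Consider the compact sets
$$\Sigma_i:=\{\xi\in\Sigma\mid|\xi_l|=1\text{ for some }l\le i\},$$
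so that $\Sigma_0=\emptyset$ and $\Sigma_n=\Sigma$. We construct integers $1=j_0<j_1<\dots<j_n$ and reals $\lambda_i>0$ such that the maps
$$a_i(\xi):=z_1+\sum_{l=1}^i\lambda_l|\xi_l|z_{j_l},\qquad b_i(\xi):=2\sum_{l=1}^i\lambda_l\xi_lz_{j_l}$$
satisfy
$$\Psi(a_i(\xi),b_i(\xi))\ne0\quad\text{for all }\xi\in\Sigma_i.\tag{13}$$

There is nothing to prove for $i=0$. Assume that the construction has reached $i-1$. Choose $\lambda_i$ so large that $\|a_{i-1}\|_*\le\delta\lambda_i$ and $\|b_{i-1}\|_*\le\delta\lambda_i$ on $\Sigma$.

Let $j_i>j_{i-1}$ be arbitrary and let $|\xi_i|=1$. The pair $\lambda_i^{-1}(a_i(\xi),\xi_ib_i(\xi))$ satisfies (8). It is linearly independent, because $b_i(\xi)\ne0$ and only $a_i(\xi)$ has a $z_1$-component. So $\Psi(a_i(\xi),b_i(\xi))\neq0$ at these points.

It remains to choose $j_i$ so that there is no zero on $\Sigma_{i-1}$. If this were impossible, each choice $j_i=j$ would give a zero $\xi^j\in\Sigma_{i-1}$. Along a subsequence, $\xi^j\to\xi\in\Sigma_{i-1}$ as $j\to\infty$. The corresponding pairs $w^*$-converge to $(a_{i-1}(\xi),b_{i-1}(\xi))$, which would then be a zero of $\Psi$. This contradicts (13) at the previous stage, so the induction is complete.

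The map $\xi\mapsto\Psi(a_n(\xi),b_n(\xi))$ is now continuous and odd from $\Sigma$ into $\mathbb R^{2d}\setminus\{0\}$. This is impossible by the Borsuk-Ulam theorem [6], according to which every continuous odd map from the sphere of $\mathbb R^{2d+1}$ into $\mathbb R^{2d}$ has a zero. □

## 6. Convergence of subdifferentials and of slopes in several norms

We begin with smooth limits. Smoothness will only be needed on the dense subspace $W=R(Z)$.

**Definition 6.1.** A function $f\in\Gamma(E)$ is *$R$-smooth* if:

(i) $\partial f(x)$ is a singleton $\{\nabla f(x)\}$ for each $x\in W$, and $\nabla f$ is norm continuous along each line contained in $W$;

(ii) the set $\{(x,\nabla f(x))\mid x\in W\}$ is norm dense in $\operatorname{gph}\partial f$.

A convex function of class $\mathcal C^1$ on $E$ is $R$-smooth for every choice of $R$.

**Theorem 6.2.** *Let $f_k\in\Gamma(E)$, let $f$ be $R$-smooth and bounded from below, and let $0\le t_0<t_1$. The following are equivalent:*

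(a) *$s^t_{f_k}\xrightarrow{e}s^t_f$ for $t=t_0$ and $t=t_1$;*

(b) *$S_{f_k}\xrightarrow{P.K.}S_f$ in $X$;*

(c) *$\partial f_k\xrightarrow{b\mu}\partial f$ and $s_{f_k}\xrightarrow{e}s_f$.*

*If $\|\cdot\|_*$ has the $w^*$-Kadec-Klee property, they are also equivalent to*

(d) *$\partial f_k\xrightarrow{P.K.}\partial f$.*

**Proof.** Let $S$ be the limit of a convergent subsequence of $\{S_{f_k}\}$. We first note that $S=S_f$ as soon as
$$(x,\nabla f(x),\|\nabla f(x)\|_*)\in S\quad\text{for all }x\in W.\tag{14}$$
Indeed, Definition 6.1(ii) and Lemma 3.2(a) then give $S_f\subset S$. Thus $A_S$ is a monotone extension of $\partial f$, so $A_S=\partial f$ and $S\subset S_f$. In view of (1), assertion (b) follows once (14) is known for every such $S$.

(a)⇒(b). Assume first that $t_0=0$. By Lemma 4.1, $\sigma_0=s_f$ and $\sigma_{t_1}=s_f^{t_1}$. In particular, $\sigma_0$ is finite on $W$ and continuous along the lines of $W$. By Lemma 3.2(b) there is $g\in\Gamma(E)$ with $\operatorname{gph}A_S\subset\operatorname{gph}\partial g$.

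Put $G=g\circ R$ and $F=f\circ R$. Apply Proposition 4.2 with $x_0=0$ and $L=s_f(R\zeta)$. The two bounds in (6) coincide, so
$$t_1\,s_G(\zeta)^2=s_f^{t_1}(R\zeta)^2-s_f(R\zeta)^2\qquad(\zeta\in Z).$$
The same proposition, applied to the constant sequence $f$, gives this formula with $F$ in place of $G$. Hence $s_F=s_G$.

Since $F$ is bounded from below, Theorem 2.2 yields $\partial F=\partial G$. By (5), for both sequences, we get $R^*A_S(x)=R^*\partial f(x)$ for $x\in W$. Thus $A_S(x)=\{\nabla f(x)\}$, and the second part of (5) is exactly (14).

Now let $t_0>0$. Since $N_{t_1}^2=N_{t_0}^2+(t_1-t_0)p^2$, the case already treated applies to $E$ renormed so that its dual norm is $N_{t_0}$. For $x\in W$ it gives $(x_k,u_k)\in\operatorname{gph}\partial f_k$ with
$$x_k\to x,\qquad u_k\xrightarrow{w^*}\nabla f(x),\qquad\limsup_k N_{t_0}(u_k)\le N_{t_0}(\nabla f(x)).$$
As $p(u_k)\to p(\nabla f(x))$ and $\|\cdot\|_*$ is $w^*$-lsc, we obtain $\|u_k\|_*\to\|\nabla f(x)\|_*$. So (14) holds again.

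(b)⇒(a) and (c). Lemma 4.1 gives $s^t_{f_k}\xrightarrow{e}s^t_f$ for every $t\ge0$. The inclusion $S_f\subset\operatorname{Li}S_{f_k}$ gives $\operatorname{gph}\partial f\subset\mathcal A_i$. Since $w^*$-convergent sequences are bounded, the inclusion $\operatorname{Ls}S_{f_k}\subset S_f$ gives $\mathcal A_s\subset\operatorname{gph}\partial f$.

(c)⇒(b). Here $\operatorname{gph}A_S\subset\mathcal A_s=\operatorname{gph}\partial f$ and $\sigma_0=s_f$. For $x\in W$, the infimum defining $\sigma_0(x)$ is attained, necessarily at $(\nabla f(x),\|\nabla f(x)\|_*)$. This proves (14).

Finally, (d) implies (a) by Theorem 2.3. Under (b), each $(x,u)\in\operatorname{gph}\partial f$ is approached by pairs $(x_k,u_k)\in\operatorname{gph}\partial f_k$ with $x_k\to x$, $u_k\xrightarrow{w^*}u$ and $\|u_k\|_*\to\|u\|_*$. The $w^*$-Kadec-Klee property and (2) then give (d). □

**Example 6.3.** Let $B$ be a nonnegative self-adjoint operator, possibly unbounded, on a separable Hilbert space $H$. Put $f(x)=\frac12\|B^{1/2}x\|^2$ on the domain of $B^{1/2}$ and $f=+\infty$ elsewhere, so that $\partial f=B$. Take $Z=H$ and $R=(I+B)^{-1}K$, where $K$ is compact with dense range. Then $W$ is a core for $B$, so $f$ is $R$-smooth. Thus, for any sequence in $\Gamma(H)$, graph convergence of the subdifferentials to $B$ is equivalent to epi-convergence of the slopes to those of $f$ in the two Hilbert norms $N_0$ and $N_1$.

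In a Hilbert space, regularization gives a criterion which requires no smoothness of the limit.

**Corollary 6.4.** *Let $E$ be a separable Hilbert space and let $f_k,f\in\Gamma(E)$, with $f$ bounded from below. Denote their proximal mappings by $P_k$ and $P$. Then $\partial f_k\xrightarrow{P.K.}\partial f$ if and only if, for every $x\in E$,*
$$\|x-P_kx\|\to\|x-Px\|\quad\text{and}\quad p(x-P_kx)\to p(x-Px).$$

**Proof.** The Moreau envelopes of $f_k$ and $f$ are of class $\mathcal C^1$, with $1$-Lipschitz gradients $I-P_k$ and $I-P$. The envelope of $f$ is bounded from below. The slopes of the envelopes for $N_0$ and $N_1$ are equi-Lipschitz, so their epi-convergence is pointwise convergence. By Theorem 6.2, the displayed condition is equivalent to graph convergence of $I-P_k$ to $I-P$. These graphs are the images of $\operatorname{gph}\partial f_k$ and $\operatorname{gph}\partial f$ under the isomorphism $(x,u)\mapsto(x+u,u)$. □

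For a nonsmooth limit, the Kadec-Klee property will directly provide only one strongly approximable subgradient at each point. The next lemma shows that this is enough. Its use of Simons' inequality follows Godefroy's approach to boundaries [5].

**Lemma 6.5.** *Let $E^*$ be separable, let $f_k\in\Gamma(E)$, and let $f:E\to\mathbb R$ be continuous and convex. If the set $\Lambda:=\operatorname{gph}\partial f\cap\operatorname{Li}\operatorname{gph}\partial f_k$ projects onto $E$, then $\partial f_k\xrightarrow{P.K.}\partial f$.*

**Proof.** By (2), we must show that any given point of $\operatorname{gph}\partial f$ lies in the lower limit. Translating and subtracting the same affine function from $f$ and all $f_k$, we may assume that this point is $(0,0)$ and that $f(0)=0$. Then $f\ge0$, and the conjugate $f^*$ is nonnegative as well.

Choose $L,\varepsilon_0>0$ such that $\|u\|_*<L$ whenever $u\in\partial f(x)$ and $\|x\|\le\varepsilon_0$. For $\varepsilon\in(0,\varepsilon_0]$ put
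$$D:=\{u\mid(x,u)\in\Lambda\text{ for some }x\text{ with }\|x\|\le\varepsilon\}.$$
We claim that $0$ belongs to the norm closure of $\operatorname{co}D$.

Otherwise there is $x^{**}\in E^{**}$ of norm at most $\varepsilon$ with $\sup_Dx^{**}<0$. Since $E^*$ is separable, Goldstine's theorem gives a sequence $\{x_n\}$ in $E$, with $\|x_n\|\le\varepsilon$, which $w^*$-converges to $x^{**}$. The functions
$$\phi_n(u):=\langle u,x_n\rangle-f^*(u)$$
are uniformly bounded on $D$, because $0\le f^*\le L\varepsilon$ there. Each finite or infinite convex combination of them equals $\langle\cdot,\bar x\rangle-f^*$ for some $\bar x$ with $\|\bar x\|\le\varepsilon$. It attains its supremum $f(\bar x)\ge0$ at any $u$ with $(\bar x,u)\in\Lambda$, and such a $u$ lies in $D$. Theorem 2.1 gives
$$0\le\sup_D\limsup_n\phi_n\le\sup_Dx^{**}<0,$$
a contradiction. The claim follows.

There are therefore finitely many $(x_j,u_j)\in\Lambda$, with $\|x_j\|\le\varepsilon$, such that some convex combination of the $u_j$ has norm less than $\varepsilon$. Approximate these pairs in norm by elements of $\operatorname{gph}\partial f_k$, and apply Lemma 3.1 with $2\varepsilon$ in place of $\varepsilon$. For all large $k$ we obtain $(x',u')\in\operatorname{gph}\partial f_k$ with
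$$\|x'\|+\|u'\|_*\le3\varepsilon+4\sqrt{2L\varepsilon}.$$
As $\varepsilon$ is arbitrary, $(0,0)\in\operatorname{Li}\operatorname{gph}\partial f_k$. □

**Theorem 6.6.** *Let $f_k\in\Gamma(E)$ and $f\in\mathcal F_{\rm cont}$. Assume that $s^t_{f_k}\xrightarrow{e}s^t_f$ for all $t$ in an unbounded set $T\subset[0,\infty)$. Then $\partial f_k\xrightarrow{b\mu}\partial f$. If $\|\cdot\|_*$ has the $w^*$-Kadec-Klee property, then also $\partial f_k\xrightarrow{P.K.}\partial f$.*

**Proof.** Pick $t_0\in T$. Replacing $\|\cdot\|_*$ by $N_{t_0}$ and $T$ by $(T-t_0)\cap[0,\infty)$, we may assume that $0\in T$. For each $x\in E$, fix a finite upper bound $L(x)$ for $s_f$ on a neighborhood of $x$.

Let $S$ be the limit of any convergent subsequence of $\{S_{f_k}\}$. By Lemma 4.1, $\sigma_t=s_f^t$ for $t\in T$. Choose $g\in\Gamma(E)$ with $\operatorname{gph}A_S\subset\operatorname{gph}\partial g$. Fix $x_0\in E$, and put $G=g(x_0+R\,\cdot)$ and $F=f(x_0+R\,\cdot)$.

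Proposition 4.2 applies, with $L=L(x_0+R\zeta)$, both to $S$ and to the constant sequence $f$. Dividing (6) by $t$, we find
$$s_G(\zeta)^2=\lim_{t\in T,\ t\to\infty}\frac{s^t_f(x_0+R\zeta)^2}{t}=s_F(\zeta)^2\qquad(\zeta\in Z).$$
By Theorem 2.2, $\partial G=\partial F$. Using (5) at $\zeta=0$ gives
$$A_S(x_0)=\partial f(x_0),\qquad\partial f(x_0)\times\{L(x_0)\}\subset S(x_0).\tag{15}$$
This holds for every $x_0$ and every $S$, and $L(x_0)$ does not depend on $S$. By (1), the first relation gives $\mathcal A_s\subset\operatorname{gph}\partial f$ and the second gives $\operatorname{gph}\partial f\subset\mathcal A_i$. This is the bounded mixed convergence.

Assume now the $w^*$-Kadec-Klee property, so that $E^*$ is separable. Consider a subsequence along which $S_{f_k}\xrightarrow{P.K.}S$. For $x\in E$, choose $(u,r)\in S(x)$ with $r=\sigma_0(x)=s_f(x)$. By (15), $u\in\partial f(x)$, so
$$s_f(x)\le\|u\|_*\le r=s_f(x).$$
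Hence any sequence $(x_k,u_k,r_k)\in S_{f_k}$ converging to $(x,u,r)$ satisfies $\|u_k\|_*\to\|u\|_*$, and so $u_k\to u$ in norm.

Lemma 6.5 gives $\partial f_k\xrightarrow{P.K.}\partial f$ along this subsequence. Every subsequence has a further subsequence of this kind, so the whole sequence converges. □

We can now determine exactly which parts of the pencil (3) are sufficient.

**Theorem 6.7.** *Let $E$ be an infinite-dimensional separable Banach space, let $T\subset[0,\infty)$ be nonempty, and put $\mathcal N=\{N_t\mid t\in T\}$.*

(a) *$\mathcal N$ is sufficient for $\mathcal F_{\rm sm}$ if and only if $\|\cdot\|_*$ has the $w^*$-Kadec-Klee property and $T$ has at least two elements.*

(b) *$\mathcal N$ is sufficient for $\mathcal F_{\rm cont}$ if and only if $\|\cdot\|_*$ has the $w^*$-Kadec-Klee property and $T$ is unbounded.*

**Proof.** The "if" parts are Theorems 6.2 and 6.6. The Kadec-Klee property is necessary by Proposition 5.2(c), and a second element of $T$ is necessary by Proposition 5.2(a). In (b), bounded sets $T$ are excluded by Example 5.4(a) and Theorem 5.5. □

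The last theorem gives the count announced in the introduction.

**Theorem 6.8.** *Let $E$ be a nonzero separable Banach space.*

(a) *If $\dim E<\infty$, every single dual norm is sufficient for $\mathcal F_{\rm cont}$.*

(b) *If $\dim E=\infty$ and $E^*$ is separable, the least cardinality of a family sufficient for $\mathcal F_{\rm sm}$ is two. Moreover, some countable family is sufficient for $\mathcal F_{\rm cont}$.*

(c) *If $E^*$ is not separable, no countable family is sufficient for $\mathcal F_{\rm sm}$.*

(d) *If $E$ is an infinite-dimensional Hilbert space, the least cardinality of a sufficient family of Hilbert norms is two for $\mathcal F_{\rm sm}$, and is $\aleph_0$ for both $\mathcal F_{\rm pol}$ and $\mathcal F_{\rm cont}$.*

**Proof.** Assertion (a) is the known result recalled in Theorem 2.3, and (c) is Proposition 5.2(b).

For (b), renorm $E$ so that its dual norm has the $w^*$-Kadec-Klee property, and apply Theorem 6.7 with $T=\{0,1\}$ and $T=\mathbb N$. A single norm is excluded by Proposition 5.2(a).

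For (d), keep the Hilbert norm and take $Z=E$, so that all the $N_t$ are Hilbert norms. The upper bounds follow from Theorem 6.7. The lower bounds follow from Proposition 5.2(a), Example 5.4(b) and Theorem 5.5. □
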